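# The Hardness of Approximating the Query Complexity of Learning with Equivalence and $k$-ary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the query complexity of an explicitly given concept class can be computed when the learner combines equivalence queries (with arbitrary hypotheses) and arbitrary queries with $k$ answers. Klasner and Simon bounded this complexity from below by $\gamma_k=\log_k\frac{2k}{k+1}$ times the VC-dimension. For learners that ask their $k$-ary queries in a bounded number of batches, we show that $1/\gamma_k$ is the exact threshold of approximability for every $k\ge2$. The Littlestone dimension attains this ratio in quasi-polynomial time, and every smaller ratio is NP-hard, even when the number of queries is a constant. Without a bound on the number of batches, approximation within 1.24 is NP-hard for every $k$, and the threshold tends to 2 as $k$ grows. More precisely, for fixed $q\ge2$ and large fixed $k$, it is NP-hard to distinguish complexity at most $q$ from complexity at least $2q-1$, whereas $q$ and $2q+2$ can be distinguished in polynomial time. We also show that minimizing the number of equivalence queries under a sufficiently large fixed budget of yes/no questions is NP-hard within $2-\varepsilon$, which is asymptotically tight.

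**Key words:** Query learning; Lower bounds; Hardness of approximation; Littlestone dimension; Hypergraph coloring.

# 1 Introduction

## 1.1 Exact Learning, Batches and Query Complexity

We work in Angluin's model [1]. A *concept class* is a nonempty family $\mathcal C$ of subsets of a finite domain $X$ of *instances*. An oracle holds a target $C\in\mathcal C$, and the learner may ask two kinds of queries. We write $[k]=\{1,\dots,k\}$.

**Equivalence Query (EQ)** The learner names any hypothesis $M\subseteq X$. The oracle says YES if $M=C$. Otherwise it returns a counterexample $x\in M\Delta C$ of its choice, which is called *positive* if $x\in C$.

**$k$-ary Query** The learner names any function $f:\mathcal C\to[k]$ and receives $f(C)$. Membership queries, for example, are binary queries.

The *version space* consists of the concepts that are consistent with the answers so far. Learning ends when it is a singleton. Let $R_k(\mathcal C)$ be the optimal worst-case number of queries. Singletons have complexity 0, and for $|\mathcal V|\ge2$,

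$$R_k(\mathcal V)=1+\min_{\text{query}}\ \max_{\text{answer}}R_k(\mathcal V'),\tag{1}$$

where $\mathcal V'$ is the resulting version space.

Klasner and Simon [9] regard this recursion as hard to solve, and they derive general lower bounds instead. For classes of VC-dimension $\operatorname{VC}(\mathcal C)\ge 2k-1$, they obtain

$$R_k(\mathcal C)\ge\gamma_k\operatorname{VC}(\mathcal C),\qquad \gamma_k:=\log_k\frac{2k}{k+1}.$$

On the powerset, this bound is asymptotically attained by a learner that asks all its $k$-ary queries first and then turns to EQs. Our question is how close any tractable general bound can come to the true complexity.

A *batch* is a maximal sequence of consecutive $k$-ary queries. Besides $R_k$, we consider two quantities:

- $R_k^{(r)}(\mathcal C)$ is the optimal number of queries for learners that use at most $r$ batches, placed wherever they like. The learner of [9] uses one batch.
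- $E_s(\mathcal C)$ is the optimal number of EQs for learners that may also ask $s$ binary queries, in any order.

## 1.2 Dimensions, Coverings and Gap Problems

A *decision tree* is a binary tree whose inner nodes test whether an instance belongs to the concept. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal C)$ is the largest depth of a complete decision tree in which every leaf is reached by a concept of $\mathcal C$. It equals the optimal number of EQs when no other queries are allowed [12], and

$$\operatorname{VC}(\mathcal C)\le\operatorname{Ldim}(\mathcal C)\le\log|\mathcal C|.$$

Logarithms have base 2 by default.

The *product* of classes over disjoint domains consists of the unions of one concept from each factor. Learners for the factors can run in parallel, since each counterexample advances one of them. Hence $\operatorname{Ldim}$ is subadditive on products. A subclass of a Hamming ball of radius $t$ has Littlestone dimension at most $t$: the learner starts at the center and corrects one bit per counterexample.

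Let $\Phi_t(m)=\sum_{i\le t}\binom mi$, and let $h$ be the binary entropy function. The cube $\{0,1\}^m$ can be partitioned into $N_t(m)=\lceil m2^m/\Phi_t(m)\rceil$ *cells*, some possibly empty, each contained in a ball of radius $t$ [13, 9]. Uniformly in $\tau\in[0,1/2]$,

$$\log N_{\lfloor\tau m\rfloor}(m)\le(1-h(\tau)+o(1))\,m.\tag{2}$$

The constant $\gamma_k$ arises from the identity

$$\tau+\frac{1-h(\tau)}{\log k}=\gamma_k\qquad\text{for }\tau=\frac1{k+1}.\tag{3}$$

In all computational problems, the input is the incidence matrix of $\mathcal C$. A gap problem is *NP-hard* if a deterministic polynomial-time reduction maps satisfiable formulas to its YES-instances and unsatisfiable formulas to its NO-instances. By recursion on the root of the tree, $\operatorname{Ldim}(\mathcal C)\ge d$ can be tested in time $(2|X|)^d$ times a polynomial. This is polynomial for fixed $d$, and it gives a quasi-polynomial algorithm for $\operatorname{Ldim}$.

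## 1.3 New Results and Related Work

Maass and Turán [13] showed that membership queries can bring the query complexity down to about $\log(4/3)$ times the VC-dimension. Auer and Long [2] proved $R_2(\mathcal C)\ge\log(4/3)\operatorname{Ldim}(\mathcal C)$, and Klasner and Simon [9] found the constant $\gamma_k$ for general $k$.

The complexity of computing $\operatorname{Ldim}$ was studied by Frances and Litman [6], Manurangsi and Rubinstein [15], and Manurangsi [14]. Under the Gap Exponential Time Hypothesis, [14] excludes constant-factor approximations of $\operatorname{Ldim}$ in polynomial time, and this transfers to $R_2$ through [2]. Such results concern growing dimensions. They cannot apply to a fixed number of queries or to unrestricted quasi-polynomial time, where $\operatorname{Ldim}$ is computable exactly. These are the two regimes in which we determine thresholds. We are not aware of earlier NP-hardness results for $R_k$, $R_k^{(r)}$ or $E_s$.

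Our main result (Theorem 2.6) says that it is NP-hard to distinguish two extreme kinds of classes. In the first kind, one initial batch saves essentially as much as the bound of [9] permits. In the second kind, a fixed number of batches saves almost nothing. The following statement results (Corollary 2.7 and Corollary 2.9):

> For all fixed $k\ge2$ and $r\ge1$, the complexity $R_k^{(r)}$ can be approximated within $1/\gamma_k$ in quasi-polynomial time, and it is NP-hard to approximate within $1/\gamma_k-\varepsilon$ for every $\varepsilon>0$.

For $k=2$, the threshold is $1/\log(4/3)=2.409\ldots$ Unless NP = coNP, no system of polynomial-size, efficiently checkable lower-bound certificates for $R_k^{(r)}$ guarantees a smaller ratio.

Section 3 treats learners that may interleave the two query types freely.

1. For every $\varepsilon>0$ and every sufficiently large fixed $s$, approximating $E_s$ within $2-\varepsilon$ is NP-hard. The Littlestone dimension gives ratio $2+\varepsilon$ up to an additive term $O_\varepsilon(s)$ (Theorem 3.1).
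2. For every fixed $k\ge2$, approximating $R_k$ within $3/(2+\gamma_k)-\varepsilon$ is NP-hard (Theorem 3.2). The ratio $3/(2+\gamma_k)$ always exceeds 1.24.
3. For fixed $q\ge2$ and sufficiently large fixed $k$, distinguishing $R_k\le q$ from $R_k\ge2q-1$ is NP-hard, while distinguishing $R_k\le q$ from $R_k\ge2q+2$ takes polynomial time (Theorems 3.3 and 3.4).
4. Without any complexity assumption, the best ratio guaranteed by lower bounds with witnesses of bounded size also tends to 2 as $k$ grows (Corollary 3.5).

We do not determine the exact threshold of the unrestricted quantity $R_k$ for an individual $k$. For $k=2$, it lies between 1.24 and 2.41.

The reductions use three published theorems, stated below as Facts A, B and C. The idea that information about a vertex, sent before an incident edge is known, amounts to a coloring comes from zero-error communication [18, 16]. The sources of the other standard tools are named where we use them.

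# 2 The General Hardness Result

A $k$-ary query partitions the concept class, so we can view it as a coloring. We build a class that contains many overlapping copies of a small class $\mathcal B$. The adversary selects the relevant copy by means of a counterexample. A query asked before that moment is useful only if it splits all copies well.

Subsections 2.1 and 2.2 present the construction and the adversary. Subsection 2.3 supplies a coloring problem that is hard although its YES-instances need almost no extra colors. Subsection 2.4 derives the main theorem, and Subsection 2.5 shows that it is tight.

## 2.1 Notational Conventions and the Construction

Let $\mathcal B$ be a class over a domain $Z$, with $|\mathcal B|\ge2$. A *$\mathcal B$-hypergraph* $H=(V,E)$ consists of a finite vertex set $V$ and a set $E$ of maps $e:\mathcal B\to V$, called *edges*. It is *linear* if every edge is injective and the images of distinct edges share at most one vertex. We discard isolated vertices.

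For $U\subseteq V$, let $\chi(U)$ be the least number of colors needed to color $U$ so that no image $e(\mathcal B)\subseteq U$ is monochromatic. This function is monotone and subadditive. We write $\chi(H)=\chi(V)$.

For linear $H$, the class $H[\mathcal B]$ has domain $E\times(Z\cup\{*\})$ and one concept for each vertex $v$:

$$C_v=\bigcup_{(e,b):\ e(b)=v}\{e\}\times(b\cup\{*\}).$$

Distinct vertices give distinct concepts, and we identify $v$ with $C_v$. The product $H[\mathcal B]^j$ of $j$ disjoint copies is then identified with $V^j$.

**Lemma 2.1** *Let $H$ be linear and $\emptyset\neq U\subseteq V$. If $\operatorname{Ldim}(e^{-1}(U))\le t$ for every edge $e$ that meets $U$, then $\operatorname{Ldim}(U)\le t+1$.*

**Proof** A counterexample to the hypothesis $\emptyset$ names an edge $e$ whose image contains the target. We then run an optimal learner for $e^{-1}(U)$, replacing each hypothesis $M$ by $\{e\}\times(M\cup\{*\})$. A counterexample $(e,x)$ yields the counterexample $x$ to $M$. A counterexample that belongs to another edge is positive, and it identifies the target by linearity. •

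## 2.2 The Adversary Strategy

For $S\subseteq V^i$ and $v\in V$, let $S_v=\{w:(v,w)\in S\}$. We define *$c$-large* sets by induction on $i$. A subset of $V^0$ is $c$-large if it is nonempty. For $i\ge1$, a set $S\subseteq V^i$ is $c$-large if

$$\chi(\{v: S_v\text{ is }c\text{-large}\})>c.$$

Decreasing $c$ preserves this property, and $V^i$ is $c$-large whenever $\chi(H)>c$. The next lemma is the partition property of bushy trees [8], with chromatic number in place of cardinality.

**Lemma 2.2** *If $S=S^1\cup\dots\cup S^K$ is $Kc$-large, then some $S^a$ is $c$-large.*

**Proof** The case $i=0$ is clear. For $i\ge1$, let $U=\{v:S_v\text{ is }Kc\text{-large}\}$ and $U_a=\{v:S^a_v\text{ is }c\text{-large}\}$. By induction, $U\subseteq\bigcup_aU_a$. Since $\chi(U)>Kc$, some $U_a$ has $\chi(U_a)>c$. •

**Lemma 2.3** *Let $K\ge2$, and let $H$ be a linear $\mathcal B$-hypergraph with $\chi(H)>2K^T$ for an integer $T$.*

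1. *If $T\ge(j+1)R_K(\mathcal B)+j$, then*
$$R_K(H[\mathcal B]^j)\ge j\,(1+R_K(\mathcal B))\quad\text{and}\quad R_K(\mathcal B\times H[\mathcal B]^j)\ge R_K(\mathcal B)+j\,(1+R_K(\mathcal B)).$$
2. *If $T\ge r+j\operatorname{Ldim}(\mathcal B)$, then every learner for $H[\mathcal B]^j$ that asks at most $r$ $K$-ary queries needs at least $(j-r)\operatorname{Ldim}(\mathcal B)$ EQs in the worst case.*

**Proof** We describe the answers to the first $T$ queries. The adversary keeps a counter $c$, which starts at $2K^T$ and is divided by $K$ after each query. Thus $c\ge4$ before each of these queries.

The game has $j$ stages. In stage $i$, the vertices $v_1,\dots,v_{i-1}$ are fixed, and $S\subseteq V^{j-i+1}$ denotes the set of their continuations that are consistent with all answers. Each stage begins in open mode and ends in closed mode.

**Open mode.** The invariant is that $S$ is $c$-large.

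A $K$-ary query is answered according to Lemma 2.2. For an EQ, let $U=\{v:S_v\text{ is }c\text{-large}\}$. Since $\chi(U)>c$, some edge $e$ has $e(\mathcal B)\subseteq U$. The adversary returns the instance $(e,*)$ of copy $i$.

- If the hypothesis contains this instance, the answer removes only the first coordinates in $e(\mathcal B)$. We have $\chi(e(\mathcal B))=2$, so $\chi(U\setminus e(\mathcal B))>c-2\ge c/K$. The adversary stays in open mode.
- Otherwise the counterexample is positive. The adversary enters closed mode with this edge $e$ and with $\mathcal A=\mathcal B$.

**Closed mode.** The invariant is that $S_{e(b)}$ is $c$-large for every $b\in\mathcal A$.

Each query induces a query about $\mathcal A$:

- For a $K$-ary query, Lemma 2.2 provides, for every $b\in\mathcal A$, an answer $f(b)$ that leaves $S_{e(b)}$ $(c/K)$-large. The induced query is $f$.
- For an EQ, the induced hypothesis consists of the $x\in Z$ such that the hypothesis contains $(e,x)$ in copy $i$. A counterexample $x$ is passed to the learner as $(e,x)$.

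The adversary answers the induced query and replaces $\mathcal A$ by the resulting version space. This preserves the invariant. It never says YES, which is possible because a counterexample exists while $|\mathcal A|\ge2$. Once $\mathcal A=\{b\}$, it fixes $v_i=e(b)$ and starts the next stage.

Until stage $j$ ends, at least two targets remain consistent, so the learner cannot stop.

For Part 1, the adversary answers the induced queries so that $R_K(\mathcal A)$ drops by at most 1. Recursion (1) allows this. Every stage then takes at least $1+R_K(\mathcal B)$ queries. The additional factor $\mathcal B$ is handled by a preliminary stage in closed mode, in which every $b\in\mathcal B$ starts with the set $V^j$ of continuations.

For Part 2, the adversary answers each induced EQ with the root of a deepest complete decision tree for $\mathcal A$. Then $\operatorname{Ldim}(\mathcal A)$ drops by at most 1. Induced $K$-ary queries receive any answer that keeps $\mathcal A$ nonempty. At least $j-r$ stages contain no $K$-ary query, and each of them contains at least $\operatorname{Ldim}(\mathcal B)$ EQs.

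In both parts, a learner that violates the claimed bound would stop within $T$ queries, so the strategy applies to its entire run. •

## 2.3 Two Technical Lemmas

**Fact A** (Guruswami and Lee [7]) *For all integers $Q,p\ge2$ and every $\delta>0$, there is $\xi(\delta)>0$ such that the following gap problem for $Qp$-uniform hypergraphs is NP-hard.*

- *YES: There is a $p$-coloring in which every edge has at least $Q-1$ vertices of each color.*
- *NO: Every vertex set of measure at least $\delta$ contains at least a fraction $\xi(\delta)$ of the edges.*

Measures and fractions refer to probability distributions on the vertices and on the edges. Their form is irrelevant here.

A *homomorphism* of $\mathcal B$-hypergraphs is a vertex map $\sigma$ such that $\sigma\circ e$ is an edge whenever $e$ is an edge. The next fact is the case of girth greater than 2 in Kun's deterministic sparse incomparability lemma.

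**Fact B** (Kun [11]) *Fix $\mathcal B$ and $c$. Every $\mathcal B$-hypergraph $H$ can be transformed in polynomial time into a linear one, $H'$, such that $H$ and $H'$ have homomorphisms to exactly the same $\mathcal B$-hypergraphs on at most $c$ vertices.*

Call $g:[Qp]\to[p]$ *balanced* if it takes every value at least $Q-1$ times. Given $\varphi:\mathcal B\to[Qp]^n$, call a coloring $\sigma:V\to[p]^n$ *$\varphi$-good* if, for every edge $e$, there are balanced maps $g_1,\dots,g_n$ with

$$\sigma(e(b))_i=g_i(\varphi(b)_i)\qquad\text{for all }b\in\mathcal B,\ i\in[n].\tag{4}$$

**Lemma 2.4** *Fix $\mathcal B$, integers $Q,p\ge2$ and $n,c\ge1$, and any map $\varphi:\mathcal B\to[Qp]^n$. It is NP-hard to distinguish linear $\mathcal B$-hypergraphs that have a $\varphi$-good coloring from those with $\chi(H)>c$.*

**Proof** Put $\delta_1=1/c$ and $\delta_{i+1}=\xi(\delta_i/2)\,\delta_i/2$. For each $i\in[n]$, apply the reduction of Fact A, with parameter $\delta_i/2$, to the same input formula. This gives hypergraphs $(V_i,E_i)$. We enumerate each of their edges as a map $[Qp]\to V_i$.

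Let $V=V_1\times\dots\times V_n$. For each $(e_1,\dots,e_n)\in E_1\times\dots\times E_n$, include the edge

$$b\mapsto\big(e_1(\varphi(b)_1),\dots,e_n(\varphi(b)_n)\big).$$

In the YES case, the product of the $n$ promised colorings is $\varphi$-good.

In the NO case, every $c$-coloring has a color class $S$ of product measure at least $\delta_1$. For a set of $w\in V_2\times\dots\times V_n$ of measure at least $\delta_1/2$, the section $\{v:(v,w)\in S\}$ has measure at least $\delta_1/2$. Each such section contains a fraction $\xi(\delta_1/2)$ of $E_1$. By averaging, one edge $e_1$ lies in the sections of a set of $w$ of measure at least $\delta_2$. Repeating the argument with this set, we find edges $e_1,\dots,e_n$ such that $S$ contains the product of their images. Hence some edge is monochromatic.

Finally, $\varphi$-good colorings are the homomorphisms to a fixed $\mathcal B$-hypergraph on $[p]^n$. Colorings with $c$ colors and no monochromatic edge are the homomorphisms to a fixed $\mathcal B$-hypergraph on $[c]$. Fact B therefore makes the hypergraph linear and preserves both cases. •

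The map $\varphi$ is at our disposal. We will choose it by random coding, as in zero-error list decoding [4].

**Lemma 2.5** *For every $\eta>0$, there are integers $Q\ge 2$ and $L$ with the following property. For every $N\ge2$ and $n=\lceil(1+\eta)\log N\rceil$, there is $\psi:[N]\to[2Q]^n$ such that*

$$|\psi^{-1}(A_1\times\dots\times A_n)|\le L\qquad\text{whenever }|A_1|,\dots,|A_n|\le Q+1.$$

**Proof** Choose $Q$ so that $\beta:=\log\frac{2Q}{Q+1}>\frac1{1+\eta}$. Then choose $L$ so that $L\big(\beta-\frac1{1+\eta}\big)>2Q$. There are at most $2^{2Qn}$ boxes of the stated form. For a uniformly random $\psi$, the probability that one of them receives $L$ distinct indices is at most

$$2^{2Qn}N^L2^{-\beta nL}\le2^{\,n\left(2Q-L\left(\beta-\frac1{1+\eta}\right)\right)}<1.\qquad\bullet$$

## 2.4 Derivation of the Main Theorem

**Theorem 2.6** *For every $\varepsilon\in(0,1)$ and $r\ge1$, there are arbitrarily large $d$ such that, for every fixed $K\ge2$, the following gap problem is NP-hard for classes with*

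$$d\le\operatorname{VC}(\mathcal C)\le\operatorname{Ldim}(\mathcal C)\le(1+\varepsilon)d.$$

- *YES: For every $\tau\in[0,1/2]$, the class $\mathcal C$ can be partitioned into at most $2^{(1-h(\tau)+\varepsilon)d}$ classes of Littlestone dimension at most $(\tau+\varepsilon)d$.*
- *NO: Every learner that asks at most $r$ $K$-ary queries needs at least $(1-\varepsilon)d$ EQs in the worst case.*

By Sauer's Lemma, a partition into classes of dimension at most $\tau d$ needs at least $2^{(1-h(\tau))d}$ parts. Thus the YES-instances are nearly extremal along the entire trade-off curve.

**Proof** Put $\eta=\varepsilon/4$, and take $Q,L$ from Lemma 2.5. By (2), we can choose $m\ge2/\eta$ so that, with $N_t=N_t(m)$,

$$\log N_{\lfloor\tau m\rfloor}\le(1-h(\tau)+\eta)m\qquad\text{for all }\tau\in[0,1/2].$$

For each $t\le m/2$, fix a partition of $\{0,1\}^m$ into $N_t$ cells of radius at most $t$. Choose integers $\ell\ge L/\eta$ and $j\ge r/\varepsilon$, and put $d=j\ell m$.

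**The class $\mathcal B$.** An instance of *level* $i\in[\ell]$ is a pair $(w,a)$ with $w\in(\{0,1\}^m)^{i-1}$ and $a\in[m]$. For each $z=(z_1,\dots,z_\ell)\in(\{0,1\}^m)^\ell$, the class $\mathcal B$ contains the concept

$$\big\{\big((z_1,\dots,z_{i-1}),a\big):\ i\in[\ell],\ z_i(a)=1\big\},$$

which we identify with $z$. Reading the bits of $z$ in order gives a complete decision tree, so $\operatorname{Ldim}(\mathcal B)=\ell m$.

Let $u_t(z)\in[N_t]^\ell$ be the sequence of the cells that contain $z_1,\dots,z_\ell$. A good coloring will determine $u_t(z)$ only up to a short list. The division into levels makes this ambiguity cheap.

**Claim** *A nonempty subclass of $\mathcal B$ on which $u_t$ takes at most $L$ values has Littlestone dimension at most $\ell(t+1)+Lm$.*

**Proof of the Claim** Suppose that the learner knows $z_1,\dots,z_{i-1}$. It picks one of the at most $L$ cell sequences that agrees with this prefix. Let $y$ be the center of the ball that contains the $i$-th cell of this sequence. The hypothesis consists of the correct instances of the levels before $i$ and the level-$i$ instances corresponding to $z_i=y$.

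A counterexample of level $i$ corrects one bit of $y$. Any other counterexample is positive and has a higher level, so it reveals $z_i$. The answer YES reveals the target. Hence $z_i$ is found with at most $\operatorname{dist}(y,z_i)+1$ queries.

This number is at most $t+1$ if $z_i$ lies in the chosen cell. Otherwise it is at most $m+1$, and the chosen sequence is ruled out for good. The latter happens at most $L$ times. •

**The reduction.** For each $t\le m/2$, Lemma 2.5 gives a map $\psi_t:[N_t]^\ell\to[2Q]^{n_t}$ with $n_t=\lceil(1+\eta)\ell\log N_t\rceil$. Let $\varphi(z)$ be the concatenation of the words $\psi_t(u_t(z))$ over all $t\le m/2$.

Apply Lemma 2.4 with $p=2$ and $c=2K^{r+d}$ to obtain $H$. Take a set $Y$ of $d$ new instances, and output

$$\mathcal C=H[\mathcal B]^j\cup2^Y.$$

All parameters are constants, so the reduction runs in polynomial time.

The part $2^Y$ gives $\operatorname{VC}(\mathcal C)\ge d$. By Lemma 2.1, $\operatorname{Ldim}(H[\mathcal B]^j)\le d+j$. One EQ with hypothesis $\emptyset$ shows which of the two parts contains the target. Therefore $\operatorname{Ldim}(\mathcal C)\le d+j+1\le(1+\varepsilon)d$.

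**The NO case.** The adversary of Lemma 2.3, playing within $H[\mathcal B]^j$, forces at least $(j-r)\ell m\ge(1-\varepsilon)d$ EQs.

**The YES case.** Given $\tau$, put $t=\lfloor\tau m\rfloor$. Restrict a $\varphi$-good coloring to the $n_t$ coordinates that belong to $\psi_t$. This partitions $V$ into at most $2^{n_t}$ color classes.

Let $U$ be one of them and $e$ an edge. A balanced map $[2Q]\to[2]$ takes each value at most $Q+1$ times. By (4), the words $\psi_t(u_t(z))$ with $e(z)\in U$ therefore lie in a box whose sides have size at most $Q+1$. Thus $u_t$ takes at most $L$ values on $e^{-1}(U)$.

By the Claim and Lemma 2.1, the products of $j$ color classes partition $H[\mathcal B]^j$ into at most $2^{jn_t}$ classes of Littlestone dimension at most

$$j\big(1+\ell(t+1)+Lm\big)\le\Big(\tau+\frac2m+\frac L\ell\Big)d\le(\tau+\varepsilon)d.$$

The products of $j\ell$ cells partition $2^Y$ into at most $N_t^{j\ell}\le2^{jn_t}$ classes, each contained in a ball of radius at most $\tau d$. The logarithm of the total number of parts is at most

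$$jn_t+1\le(1+\eta)(1-h(\tau)+\eta)d+j+1\le(1-h(\tau)+4\eta)d.\qquad\bullet$$

**Corollary 2.7** *Fix $k\ge2$, $r\ge1$ and $\varepsilon\in(0,1)$. For arbitrarily large constants $q$, it is NP-hard to distinguish $R_k^{(r)}(\mathcal C)\le q$ from $R_k^{(r)}(\mathcal C)>(1/\gamma_k-\varepsilon)q$.*

**Proof** Apply Theorem 2.6 with a small parameter $\varepsilon'$ and with $K=k^d$.

In the YES case, take $\tau=1/(k+1)$. One initial batch identifies the part that contains the target, and EQs complete the learning. By (3), at most $(\gamma_k+2\varepsilon')d+1$ queries are used.

In the NO case, each batch of at most $d$ queries can be replaced by one $K$-ary query. Hence $R_k^{(r)}(\mathcal C)\ge(1-\varepsilon')d$. The corollary follows for small $\varepsilon'$ and large $d$. •

## 2.5 Tightness of the Hardness Result

The lower bounds of [2, 9] extend to general decision trees. We include a proof by exponential weights because Section 3 needs this form as well.

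**Lemma 2.8** *Let $\lambda>1$, and consider a decision tree in which every leaf is reached by a concept of $\mathcal C$. Every learner for $\mathcal C$ has a run, with $s$ $k$-ary queries and $t$ EQs, such that*

$$k^s\lambda^t\ \ge\ \sum_{\text{leaves}}\Big(\frac\lambda{\lambda+1}\Big)^{\text{depth}}.$$

**Proof** Put $\theta=\lambda/(\lambda+1)$. Let $W(\mathcal V)$ be the maximum, over decision trees of depth at most $|X|$, of the sum of $\theta^{\text{depth}}$ over the leaves reached by $\mathcal V$. Then $W$ is monotone and subadditive, vanishes on $\emptyset$, and equals 1 on singletons.

By subadditivity, every $k$-ary query has an answer that reduces $W$ by a factor of at most $k$.

Consider an EQ. If $W(\mathcal V)=1$, no answer reduces $W$. Otherwise an optimal tree has an instance $x$ at its root. It splits $\mathcal V$ into $\mathcal V_0$ and $\mathcal V_1$, and

$$W(\mathcal V)\le\theta\big(W(\mathcal V_0)+W(\mathcal V_1)\big).$$

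Both $W(\mathcal V_0)$ and $W(\mathcal V_1)$ are at most $W(\mathcal V)$. Hence both are at least $(1/\theta-1)W(\mathcal V)=W(\mathcal V)/\lambda$. The adversary returns $x$.

At the end of the run, $1\ge W(\mathcal C)k^{-s}\lambda^{-t}$. •

Taking $\lambda=k$ and a complete tree gives the following.

**Corollary 2.9** $\ \gamma_k\operatorname{Ldim}(\mathcal C)\le R_k(\mathcal C)\le R_k^{(r)}(\mathcal C)\le\operatorname{Ldim}(\mathcal C)$.

Thus $R_k^{(r)}$ can be approximated within $1/\gamma_k$ in quasi-polynomial time. For fixed $q$, the polynomial-time test $\operatorname{Ldim}(\mathcal C)\le q/\gamma_k$ distinguishes $R_k^{(r)}\le q$ from $R_k^{(r)}>q/\gamma_k$. Both statements match Corollary 2.7.

# 3 Implications for Arbitrary Interleaving

A learner with many batches can wait for an edge to be named and then ask about it. We now examine how much hardness remains.

## 3.1 A Fixed Budget of Binary Queries

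Lemma 2.8 gives

$$s+E_s(\mathcal C)\log\lambda\ge\operatorname{Ldim}(\mathcal C)\log\frac{2\lambda}{\lambda+1}.$$

The quotient $\log\lambda\big/\log\frac{2\lambda}{\lambda+1}$ tends to 2 as $\lambda\to1$. Therefore

$$E_s(\mathcal C)\le\operatorname{Ldim}(\mathcal C)\le(2+\varepsilon)E_s(\mathcal C)+O_\varepsilon(s).$$

The factor 2, which is obtained by ignoring the budget, is optimal.

**Theorem 3.1** *For every $\varepsilon\in(0,1/4)$, there is $s_0=O(\log(1/\varepsilon))$ with the following property. For every fixed $s\ge s_0$ and arbitrarily large constants $d$, it is NP-hard to distinguish $E_{s_0}(\mathcal C)\le(\frac12+\varepsilon)d$ from $E_s(\mathcal C)\ge(1-\varepsilon)d$.*

**Proof** Put $\eta=\varepsilon/3$, $n=\lceil1/(4\eta^2)\rceil$, $p=\lceil n/\eta\rceil$, $Q=2$ and $s_0=\lceil\log p\rceil$. Let $m\ge\max\{(2p)^n,3/\eta\}$ be a power of 2. Let $\mathcal B$ be the powerset of $[m]$, identified with $\{\pm1\}^m$.

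Assign distinct rows $y_\pi$ of an $m\times m$ Hadamard matrix to the words $\pi\in[2p]^n$. Call $\pi$ *far* from $z\in\mathcal B$ if $\operatorname{dist}(z,y_\pi)>(\frac12+\eta)m$, that is, if $\langle z,y_\pi\rangle<-2\eta m$. Since $\sum_\pi\langle z,y_\pi\rangle^2\le m^2$, at most $n$ words are far from $z$. Choose $\varphi(z)\in[2p]^n$ so that it agrees with the $i$-th far word in coordinate $i$.

Choose $j\ge s/\varepsilon$ and put $d=jm$. Apply Lemma 2.4 with $c=2^{s+d+1}$, and output $\mathcal C=H[\mathcal B]^j$. In the NO case, Lemma 2.3 gives $E_s(\mathcal C)\ge(j-s)m\ge(1-\varepsilon)d$.

In the YES case, let $\sigma$ be $\varphi$-good. For $a\in[p]$, let $U_a$ be the set of vertices $v$ such that no entry of $\sigma(v)$ equals $a$. Each vertex lies outside at most $n$ of these sets. For every target $(v_1,\dots,v_j)$, there is hence an $a$ such that $v_i\notin U_a$ for at most $nj/p\le\eta j$ indices $i$. The learner asks for the least such $a$, using $s_0$ binary queries.

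For an edge $e$, take $g_1,\dots,g_n$ from (4), and choose $\pi=\pi(e)$ with $g_i(\pi_i)=a$ for all $i\in[n]$. If $e(z)\in U_a$, then $\varphi(z)$ differs from $\pi$ in every coordinate. By the choice of $\varphi$, the word $\pi$ is then not far from $z$.

The learner treats all copies in parallel, as in Lemma 2.1. In each copy it uses the hypothesis $\emptyset$ until an edge $e$ is named. It then starts from $y_{\pi(e)}$ and corrects bits. If the target in this copy is $e(z)$, the copy yields at most $2+\operatorname{dist}(z,y_{\pi(e)})$ counterexamples. Including a final YES, the number of EQs is at most

$$2j+\big(\tfrac12+\eta\big)jm+\eta jm+1\le\big(\tfrac12+\varepsilon\big)d.\qquad\bullet$$

## 3.2 The Total Number of Queries

**Theorem 3.2** *Fix $k\ge2$ and $\varepsilon\in(0,1/2)$. For every sufficiently large constant $j$, it is NP-hard to distinguish $R_k(\mathcal C)\le(2+\gamma_k+\varepsilon)j$ from $R_k(\mathcal C)\ge3j$.*

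**Proof** Put $Q=\max\{2,k-1\}$, so that $k<2Q\le k^2$. Let $\mathcal B$ be any class with $2Q$ concepts and Littlestone dimension at least 2. Then $R_k(\mathcal B)=2$.

Apply Lemma 2.4 with $p=2$, $n=1$, a bijection $\varphi:\mathcal B\to[2Q]$ and $c=2k^{3j+2}$. Output $\mathcal C=H[\mathcal B]^j$. In the NO case, Lemma 2.3 gives $R_k(\mathcal C)\ge3j$.

In the YES case, $H$ has a 2-coloring in which every edge has at most $Q+1$ vertices of each color. The colors of the target $(v_1,\dots,v_j)$ form a binary word. The learner asks for the cell of this word in a partition of radius $\lfloor j/(k+1)\rfloor$. It uses the center of the corresponding ball as a *prediction* of the colors. By (2) and (3), the number of these queries plus the number of wrong predictions is at most $(\gamma_k+o(1))j$.

The copies are then learned in parallel. In each copy, one counterexample to $\emptyset$ names an edge.

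- If $k\ge3$, the learner asks for the position of the target among the vertices of its own color in this edge. There are at most $Q+1=k$ answers. At most two candidates remain, and they have different colors. The next hypothesis is the candidate of the predicted color, if there is one, and the only candidate otherwise.
- If $k=2$, the edge has four vertices. The learner selects three of them, including all those of the predicted color, and uses their majority vote. A counterexample eliminates at least two of the three. The next hypothesis is the surviving one, if there is one, and the fourth vertex otherwise.

In both cases a copy costs at most two queries if its prediction is correct, and at most three otherwise. Including a final YES, the total is at most $(2+\gamma_k+o(1))j$. •

For fixed $k$ and $q$, a learning strategy with $q$ queries is a tree of polynomial size. So for every $k\ge2$ there are constants $q$ for which deciding $R_k(\mathcal C)\le q$ is NP-complete.

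For large $k$, graph coloring gives a wider gap.

**Fact C** (Krokhin, Opršal, Wrochna and Živný [10]) *For every $p\ge4$, it is NP-hard to distinguish graphs of chromatic number at most $p$ from graphs of chromatic number at least $\binom p{\lfloor p/2\rfloor}$.*

**Theorem 3.3** *For every fixed $q\ge2$ and every sufficiently large fixed $k$, it is NP-hard to distinguish $R_k(\mathcal C)\le q$ from $R_k(\mathcal C)\ge2q-1$.*

**Proof** Put $j=q-1$ and $p=\lfloor(k/2)^{1/j}\rfloor$. For large $k$, we have $p\ge4$ and $\binom p{\lfloor p/2\rfloor}>2k^{2j+1}$.

Let $\mathcal B=\{\emptyset,\{x\}\}$. A graph $H$ from Fact C, with its edges oriented arbitrarily, is a linear $\mathcal B$-hypergraph. Output $\mathcal C=\mathcal B\times H[\mathcal B]^j$. In the NO case, Lemma 2.3 gives $R_k(\mathcal C)\ge2j+1$.

In the YES case, one query with $2p^j\le k$ answers reveals the first factor and the colors of $v_1,\dots,v_j$. Every color class has Littlestone dimension at most 1 by Lemma 2.1. Thus $j$ EQs complete the learning. •

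## 3.3 A Matching Approximation and Bounded Witnesses

To show that the factor 2 is the limit, we use a finite version of Shelah's local rank [17]. See [3] for the role of such ranks in query learning.

Every nonempty class has *rank* at least 0. A class has rank at least $i+1$ if some decision tree with exactly $k+1$ leaves splits it into classes of rank at least $i$. The rank $\rho(\mathcal C)$ is monotone under inclusion and is at most $\log|\mathcal C|$.

For fixed $k$, exhaustive recursion tests $\rho(\mathcal C)\ge i$ in time $(2|X|)^{O(i)}$ times a polynomial. So the rank is computable in quasi-polynomial time, and the test is polynomial for fixed $i$.

**Theorem 3.4** *For every $k\ge3$ and every class $\mathcal C$,*

$$\Big(1-\frac1{\ln k}\Big)\rho(\mathcal C)\le R_k(\mathcal C)\le2\rho(\mathcal C)+1.$$

*In particular, for fixed $q$ and $k$ with $\ln k>q+1$, the cases $R_k(\mathcal C)\le q$ and $R_k(\mathcal C)\ge2q+2$ can be distinguished in polynomial time.*

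**Proof** Let $\rho=\rho(\mathcal C)$. Unfolding the definition gives a decision tree of depth at most $k\rho$ with $(k+1)^\rho$ leaves, all of which are reached. Apply Lemma 2.8 with $\lambda=k$. Since $k\ln(1+1/k)\le1$, we obtain

$$R_k(\mathcal C)\ln k\ge\rho\big(\ln(k+1)-k\ln(1+1/k)\big)\ge\rho\,(\ln k-1).$$

For the upper bound, suppose that the version space has rank $i\ge1$. Among the decision trees that split it into classes of rank $i$, choose one with the most leaves. The trivial tree qualifies. The chosen tree has at most $k$ leaves, since otherwise merging sibling leaves would give a witness of rank $i+1$.

The learner asks for the leaf of the target. By maximality, every instance splits the new version space into two sides of which at most one has rank $i$. The learner asks an EQ whose hypothesis follows that side wherever it exists. Any answer leaves a class of rank less than $i$.

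After at most $2\rho$ queries, the rank is 0. The version space then has at most $k$ concepts, because any $k+1$ concepts can be separated by a tree with $k+1$ leaves. One more query identifies the target.

Finally, if $\ln k>q+1$, then $\rho\ge q+1$ implies $R_k>q$, whereas $\rho\le q$ implies $R_k\le2q+1$. •

The lower bounds given by the VC-dimension, the Littlestone dimension and the rank are all witnessed by small subclasses. For fixed $k$, the size of the witness is bounded in terms of the query complexity. The factor 2 is an unconditional limit for every method of this kind, as $k$ grows.

**Corollary 3.5**

1. *Fix $k\ge2$ and $\varepsilon>0$. For every sufficiently large $j$ and every $N$, there is a class $\mathcal C$ with $R_k(\mathcal C)=2j$ in which every subclass $\mathcal C'$ of at most $N$ concepts satisfies $R_k(\mathcal C')\le(1+\gamma_k+\varepsilon)j$.*
2. *Let $k\ge3$ and $\alpha=1-1/\ln k$. Every class $\mathcal C$ has a subclass $\mathcal C'$ of at most $(k+1)^{R_k(\mathcal C)/\alpha}$ concepts with $R_k(\mathcal C')\ge\alpha\,(R_k(\mathcal C)-1)/2$.*

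**Proof** For Part 1, let $\mathcal B=\{\emptyset,\{x\}\}$. By a theorem of Erdős [5], there is a graph $H$ of girth greater than $N$ and chromatic number greater than $2k^{2j+1}$. Lemmas 2.1 and 2.3 give $R_k(H[\mathcal B]^j)=2j$.

A subclass of at most $N$ concepts uses at most $N$ vertices in each copy. These vertices induce a forest, which we color properly with two colors. The learner obtains a prediction of the colors as in Theorem 3.2. Once an edge is named in a copy, at most two candidates remain there, and they have different colors. So the copy costs at most one query if its prediction is correct, and at most two otherwise. The total is at most $(1+\gamma_k+o(1))j$, independently of $N$.

For Part 2, choose one concept at each leaf of the unfolded tree in the proof of Theorem 3.4. This subclass has $(k+1)^{\rho(\mathcal C)}$ concepts and rank $\rho(\mathcal C)$. Both bounds follow by applying Theorem 3.4 to $\mathcal C$ and to the subclass. •

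# References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

[3] H. Chase and J. Freitag. Bounds in query learning. In *Conference on Learning Theory*, 2020. arXiv:1904.10122.

[4] P. Elias. Zero error capacity under list decoding. *IEEE Transactions on Information Theory*, 34:1070–1074, 1988.

[5] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[6] M. Frances and A. Litman. Optimal mistake bound learning is hard. *Information and Computation*, 144:66–82, 1998.

[7] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38:547–599, 2018.

[8] M. Khan and J. S. Miller. Forcing with bushy trees. *Bulletin of Symbolic Logic*, 23:160–180, 2017.

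[9] N. Klasner and H. U. Simon. General lower bounds on the query complexity within the exact learning model. Ruhr-Universität Bochum, 1998.

[10] A. Krokhin, J. Opršal, M. Wrochna, and S. Živný. Topology and adjunction in promise constraint satisfaction. *SIAM Journal on Computing*, 52:38–79, 2023.

[11] G. Kun. Constraints, MMSNP and expander relational structures. *Combinatorica*, 33:335–347, 2013.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[13] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[14] P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. In *Innovations in Theoretical Computer Science*, 2023.

[15] P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. In *Conference on Learning Theory*, 2017.

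[16] A. Orlitsky. Worst-case interactive communication I: Two messages are almost optimal. *IEEE Transactions on Information Theory*, 36:1111–1126, 1990.

[17] S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 2nd edition, 1990.

[18] H. S. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, 22:592–593, 1976.
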